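# Bandit Linear Optimization and Adaptive Routing Without Barycentric Spanners

Claude

*Autonomous unpublished manuscript*

## Abstract

Awerbuch and Kleinberg proved two regret bounds for bandit problems with linear costs: one for any compact strategy set with a linear optimization oracle, and a sharper one for routing with end-to-end feedback. Each bound has its own algorithm and analysis. We give a short, self-contained proof of both, using one algorithm and one potential function.

The algorithm samples from a list of strategies which need not be linearly independent. For a general strategy set, a single greedy loop finds such a list, and a count of subset sums shows that the loop stops. This replaces the computation of a barycentric spanner. For routing, the list can be written down directly, and the bound follows from a telescoping sum. Both bounds hold against an adaptive adversary, and both are somewhat stronger than the originals.

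## 1 Introduction

In *bandit linear optimization*, an algorithm repeatedly selects a point of a set $S\subseteq\mathbb R^d$ while an adversary selects a linear cost function. The algorithm learns only the cost of its own point. The motivating example is routing, where the points are paths in a network and the sender observes only total delay. Awerbuch and Kleinberg [3] showed that regret $O(T^{2/3})$ over $T$ trials is achievable in polynomial time, with polynomial dependence on the size of the problem. A proof of such a result has two tasks.

**Choosing what to sample:** One needs a few strategies whose costs determine all other costs without greatly amplifying errors. They must be found using only an optimization oracle, however badly conditioned $S$ may be.

**Using the samples:** Occasional observations of these strategies must be turned into good decisions in the remaining trials.

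In the general algorithm of [3], the sampled strategies form a basis. We drop this requirement. A sampling set can then be built by only adding points, and the routing problem acquires an explicit sampling set with small coefficients.

### 1.1 Problem formulation

We work in the model of [3].

- The *strategy set* $S\subseteq\mathbb R^d$ is nonempty and compact. An *oracle* returns a minimizer over $S$ of any given linear function. The number of trials $T$ and a bound $M>0$ are known.
- In trial $t$ the adversary selects $c_t\in\mathbb R^d$ with $|c_t\cdot x|\le M$ for all $x\in S$. The algorithm selects $x_t\in S$ and observes $c_t\cdot x_t$.
- An *adaptive* adversary may base $c_t$ on all earlier trials, but not on the algorithm's random choices in trial $t$. An *oblivious* adversary fixes all costs in advance.
- Performance is measured by
$$\text{Regret}=\max_{x^*\in S}\ \mathbf E\Big[\sum_{t=1}^T c_t\cdot(x_t-x^*)\Big].$$

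Running time counts oracle calls, real arithmetic operations and draws of random numbers. The *dynamic shortest path problem* is the case in which $S$ consists of the paths of at most $H$ edges from a sender to a receiver, and edge costs lie in $[0,1]$. We write $m$ for the number of edges of the graph and $\Delta$ for its maximum outdegree.

### 1.2 Our contributions

We prove that a single polynomial-time algorithm meets both main guarantees of [3].

1. For online linear optimization, [3, Theorem 2.7] gives regret $O(Md^{5/3}T^{2/3})$ against an oblivious adversary. Corollary 2.6 below gives
$$O\big(M(d\log 2d)^{4/3}\,T^{2/3}\big)$$
against an adaptive adversary. As in [3], preprocessing takes $O(d^2\log 2d)$ oracle calls.

2. For dynamic shortest paths, [3, Theorems 3.1 and 3.5] give regret $O(H^{7/3}(m\log\Delta\log(mHT))^{1/3}T^{2/3})$ against an adaptive adversary. Theorem 3.1 below gives
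$$O\big(H^{5/3}(m\log 2m)^{1/3}\,T^{2/3}\big)$$
against the same adversary.

The proofs invoke no earlier result about online learning or spanners. Beyond elementary probability, they use Gram–Schmidt orthogonalization and the scaling of volume under dilation.

### 1.3 Comparison with existing work

The simplest earlier route to the first bound that we know of is the algorithm of McMahan and Blum [15], as analyzed by Dani and Hayes [6]. It samples a barycentric spanner with small probability, and otherwise follows a perturbed leader in the manner of Kalai and Vempala [13]. Our algorithm has the same outline. Their bound has a better dependence on $d$ and covers a stronger notion of regret, but it relies on the spanner construction of [3]. So does the recent oracle-based $\tilde O(d^{5/4}\sqrt T)$ algorithm of Wei [18]. Earlier $\sqrt T$ bounds use self-concordant barriers [1] or exponential weights over the strategy set [5, 7, 10], and need further machinery to run from an optimization oracle.

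The spanner construction has two stages, one to find a starting basis and one to improve it by exchanges. Its analysis compares determinants by means of an auxiliary triangular matrix and Hadamard's inequality. Our construction starts from the empty list, never removes a point, and is analyzed by one packing argument. It also needs no assumption that $S$ spans $\mathbb R^d$.

Bounds in terms of $d$ alone do not yield the factor $m^{1/3}$ in the second result, since $d$ can be of order $m$. The proof in [3] uses a layered graph, a learner at every vertex, a recursively defined distribution on path prefixes, and a concentration bound. Later routing algorithms for acyclic graphs implement exponential weights over paths [9, 10], or solve a convex program over flows in each trial [14]. They obtain high-probability guarantees or $\sqrt T$ regret, which we do not attempt. In our proof, the only ingredients specific to routing are the Bellman–Ford recursion and identity (4).

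Several ideas below are borrowed.

- Linearly dependent sampling sets appear as the volumetric spanners of Hazan and Karnin [10]. Our Definition 2.1 is a variant of the $\ell_1$ spanners of Bhaskara, Mahabadi and Vakilian [4], who construct them for explicitly listed sets by determinant exchanges.
- Adding an extreme point in a poorly covered direction is the greedy rule of Indyk, Mahabadi, Oveis Gharan and Rezaei [11], and is related to the eluder dimension [17]. We bound the number of steps by adapting the classical count for sets with distinct subset sums [8].
- Two-sided exponential perturbations and the density-shift argument come from [13]. Neu and Bartók [16] use a similar multiplicative estimate for semi-bandit feedback. Smoothed potentials are developed in [2].
- Identity (4) is the familiar reweighting of edges by vertex potentials [12]. A related cancellation underlies the estimator of Maiti et al. [14].

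To our knowledge, what is new is the subset-sum analysis of the sampling set, and the derivation of the routing bound from the same oracle-based algorithm as the general bound.

## 2 Online linear optimization

### 2.1 Overview of algorithm

The algorithm fixes strategies $b_1,\dots,b_n$ and keeps a score for each. With small probability it plays a random $b_i$ and adds a multiple of the observed cost to that score. Otherwise it adds noise to the scores, extends them linearly to $S$, and plays the strategy that appears cheapest. Its regret depends on $S$ only through $n$ and the $\ell_1$ norm of the coefficients used in the extension. Section 2.2 shows how to make both small, and Section 2.3 bounds the regret.

### 2.2 Frames

**Definition 2.1.** Let $n,D\ge1$. An *$(n,D)$-frame* for $S$ consists of points $b_1,\dots,b_n\in S$, not necessarily distinct, and a linear map $a:\mathbb R^d\to\mathbb R^n$, such that

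- the vector $x-\sum_i a_i(x)\,b_i$ is the same for all $x\in S$, and
- $\|a(x)\|_1\le D$ for all $x\in S$.

The first condition implies that, for all $c\in\mathbb R^d$ and $x,y\in S$,
$$\sum_{i=1}^n (c\cdot b_i)\,a_i(x-y)=c\cdot(x-y). \tag{1}$$

**Proposition 2.2.** *Every nonempty compact set $S\subseteq\mathbb R^d$ other than $\{0\}$ has an $(n,2n\sqrt d)$-frame with $n=O(d\log 2d)$. One can be computed in polynomial time with $O(d^2\log 2d)$ oracle calls.*

> Let $B$ be the matrix with columns $b_1,\dots,b_n$. Initially $n=0$. Repeat:
>
> 1. Find a basis $u_1,\dots,u_d$ of $\mathbb R^d$ such that the vectors $y_j=B^{\top}u_j$ are pairwise orthogonal. Some $y_j$ may be zero.
> 2. If $|u_j\cdot x|\le 2\|y_j\|_1$ for all $j$ and all $x\in S$, stop.
> 3. Otherwise take a $j$ for which this fails, and append to $B$ a point $x\in S$ maximizing $|u_j\cdot x|$.

*Figure 1: Computing a frame.*

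*Proof.* Run the loop in Figure 1. For step 1, orthogonalize the rows of $B$ by the Gram–Schmidt process, without normalizing, and omitting projections onto zero vectors. The same row operations applied to the identity matrix give the $u_j$. (When $n=0$ this is the standard basis, and $\|y_j\|_1=0$.) Steps 2 and 3 take $2d$ oracle calls, one for each of $\pm u_j$. Since $\|y_j\|_1=\sum_i|u_j\cdot b_i|$, Lemma 2.3 below shows that the loop stops with $n=O(d\log 2d)$. Also $n\ge1$, because $S\neq\{0\}$.

When the loop stops, define
$$a(x)=\sum_{j:\,y_j\ne0}\frac{u_j\cdot x}{\|y_j\|_2^2}\;y_j .$$
Let $x\in S$. For every $j$ we have $u_j\cdot Ba(x)=y_j\cdot a(x)=u_j\cdot x$. The last equality holds by orthogonality if $y_j\ne0$, and by the stopping rule if $y_j=0$. Hence $Ba(x)=x$.

The stopping rule also gives $|u_j\cdot x|\le2\sqrt n\,\|y_j\|_2$. So $a(x)$ is a sum of at most $d$ orthogonal vectors of length at most $2\sqrt n$, and $\|a(x)\|_1\le\sqrt n\,\|a(x)\|_2\le 2n\sqrt d$. $\square$

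**Lemma 2.3.** *Suppose $b_1,\dots,b_n\in S$ and $v_1,\dots,v_n\in\mathbb R^d$ satisfy, for every $k$,*
$$|v_k\cdot b_k|=\max_{x\in S}|v_k\cdot x|>2\sum_{i<k}|v_k\cdot b_i|. \tag{2}$$
*Then $2^n\le(4n+1)^d$, and hence $n=O(d\log 2d)$.*

*Proof.* Let $K$ be the convex hull of $S\cup(-S)$. For $I\subseteq\{1,\dots,n\}$ put $b_I=\sum_{i\in I}b_i$. If $I\ne J$ and $k$ is the largest index lying in exactly one of them, then (2) gives
$$|v_k\cdot(b_I-b_J)|\ \ge\ |v_k\cdot b_k|-\sum_{i<k}|v_k\cdot b_i|\ >\ \tfrac12\max_{x\in K}|v_k\cdot x| .$$
Thus $b_I-b_J\notin\frac12K$, so the $2^n$ sets $b_I+\frac14K$ are disjoint. All of them lie in $(n+\frac14)K$. Comparing volumes in the linear span of $S$, whose dimension is at most $d$, gives $2^n\le(4n+1)^d$. $\square$

### 2.3 The online linear optimization algorithm

Fix an $(n,D)$-frame. For $w\in\mathbb R^n$, let $\operatorname{lead}(w)$ be a point $x\in S$ minimizing $w\cdot a(x)$. This takes one oracle call, because $a$ is linear.¹ Throughout, $z$ is a random vector in $\mathbb R^n$ with density $2^{-n}\exp(-\|z\|_1)$. Put
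$$L=1+\ln n,\qquad \delta=(nD^2L/T)^{1/3},\qquad \eta=\delta/D .$$
The algorithm appears in Figure 2. If $\delta>1$, it plays arbitrarily instead.

> Start with $w=0\in\mathbb R^n$. In each trial $t$:
>
> - With probability $\delta$, *explore*: choose $i\in\{1,\dots,n\}$ uniformly, play $b_i$, and add $\eta\,(c_t\cdot b_i)/M$ to the $i$-th coordinate of $w$.
> - Otherwise, *exploit*: draw a fresh $z$ and play $\operatorname{lead}(w+z)$.

*Figure 2: The online algorithm.*

**Theorem 2.4.** *Given an $(n,D)$-frame, the algorithm has regret at most $5M(nD^2L)^{1/3}\,T^{2/3}$ against an adaptive adversary.*

Fix a comparison strategy $x^*\in S$. Our potential is the expected amount by which $x^*$ trails the perturbed leader:
$$\Psi(w)=\mathbf E_z\Big[\max_{x\in S}\ (w+z)\cdot a(x^*-x)\Big].$$
The maximum is attained at $x=\operatorname{lead}(w+z)$. Taking $x=x^*$ shows that $\Psi\ge0$. Since $\mathbf Ez=0$ and $\Pr(|z_i|>\theta)=\exp(-\theta)$, we also have
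$$\Psi(0)\ \le\ D\,\mathbf E\|z\|_\infty\ \le\ D\int_0^\infty\min\{1,\,n\exp(-\theta)\}\,d\theta\ =\ DL. \tag{3}$$

**Claim 2.5.** *Let $Y=\operatorname{lead}(w+z)$, and let $w'$ be obtained from $w$ by adding $\gamma\in[-1,1]$ to coordinate $i$. Then*
$$\Psi(w')-\Psi(w)\ \le\ \gamma\,\mathbf E_z[a_i(x^*-Y)]+2\gamma^2\,\mathbf E_z|a_i(Y)| .$$

*Proof.* Let $Y'=\operatorname{lead}(w'+z)$. Then
$$\Psi(w')=\mathbf E_z\big[(w+z)\cdot a(x^*-Y')+\gamma\,a_i(x^*-Y')\big]\ \le\ \Psi(w)+\gamma\,\mathbf E_z[a_i(x^*-Y')].$$
At every point, the ratio of the density of $w'+z$ to that of $w+z$ lies between $\exp(-|\gamma|)$ and $\exp(|\gamma|)$. It therefore differs from $1$ by at most $2|\gamma|$. Integrating the function $a_i(\operatorname{lead}(\cdot))$ against the two densities gives
$$\big|\mathbf E_z[a_i(Y')]-\mathbf E_z[a_i(Y)]\big|\le2|\gamma|\,\mathbf E_z|a_i(Y)|,$$
and the claim follows. $\square$

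*Proof of Theorem 2.4.* Rescale the costs so that $M=1$. The asserted bound is then $5\delta T$. Regret never exceeds $2T$, so we may assume $\delta\le1$, and hence $\eta\le1$.

Let $w^{(t)}$ be the value of $w$ at the start of trial $t$, and put
$$Y_t=\operatorname{lead}(w^{(t)}+z),\qquad R_t=\mathbf E_z[c_t\cdot(Y_t-x^*)].$$
Write $\mathbf E_t$ for expectation conditional on the earlier trials and on $c_t$. This conditioning fixes $w^{(t)}$. It does not affect the algorithm's random choices in trial $t$, even if the adversary is adaptive. Each coordinate $i$ is therefore updated with probability $\delta/n$, by the amount $\gamma=\eta\,(c_t\cdot b_i)\in[-\eta,\eta]$. By Claim 2.5, identity (1), and the bound $\|a(Y_t)\|_1\le D$,
$$\begin{aligned}
\mathbf E_t[\Psi(w^{(t+1)})]-\Psi(w^{(t)})
&\le\frac\delta n\sum_{i=1}^n\mathbf E_z\Big[\eta\,(c_t\cdot b_i)\,a_i(x^*-Y_t)+2\eta^2|a_i(Y_t)|\Big]\\
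&\le\frac{\delta\eta}{n}\,\big(-R_t+2\eta D\big).
\end{aligned}$$
Take expectations and sum over $t$. The left side telescopes, and its sum is at least $-DL$ by (3) and $\Psi\ge0$. Therefore
$$\sum_{t=1}^T\mathbf E[R_t]\ \le\ 2\eta DT+\frac{nDL}{\delta\eta}\ =\ 3\delta T .$$
Finally, exploration has probability $\delta$ and changes the cost by at most $2$, so $\mathbf E_t[c_t\cdot(x_t-x^*)]\le R_t+2\delta$. The regret against $x^*$ is thus at most $5\delta T$. $\square$

**Corollary 2.6.** *For every compact strategy set $S\subseteq\mathbb R^d$, the algorithm with the frame of Proposition 2.2 has regret*
$$O\big(M(d\log 2d)^{4/3}\,T^{2/3}\big),\quad\text{and in particular}\quad O\big(Md^{5/3}T^{2/3}\big),$$
*against an adaptive adversary. It runs in polynomial time, with $O(d^2\log 2d)$ oracle calls in advance and at most one per trial.*

*Proof.* The case $S=\{0\}$ is trivial. Otherwise apply Theorem 2.4 with $nD^2L=4n^3dL=O(d^4\log^42d)$. This quantity is $O(d^5)$. $\square$

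---

¹ The oracle's tie-breaking is immaterial. The concave function $w\mapsto\min_{x\in S}w\cdot a(x)$ is differentiable almost everywhere. At a point of differentiability, $a(x)$ equals the gradient for every minimizer $x$, and $a(x)$ determines $x$ by Definition 2.1.

## 3 Dynamic shortest paths

### 3.1 The model

Let $G$ be a directed graph with $m$ edges, a sender $s$ and a receiver $r$. Call a path from $s$ to $r$ *legal* if it has at most $H$ edges. As in [3, Section 3.1], paths need not be simple. We discard all edges that lie on no legal path, and assume that some edge remains.

Identify each path, including a single edge, with the vector in $\mathbb R^m$ that counts its uses of each edge. Let $S$ be the set of legal paths. Edge costs lie in $[0,1]$, so we may take $M=H$.

The oracle is the Bellman–Ford recursion. For $k=0,\dots,H$, it computes a cheapest path with exactly $k$ edges from $s$ to each vertex, and it returns the cheapest of those ending at $r$. This takes $O(mH)$ operations and is valid for edge weights of either sign.

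### 3.2 Analysis of the algorithm

**Theorem 3.1.** *The legal paths have an explicit $(2m,2H)$-frame. With this frame, the algorithm of Figure 2 takes $O(mH)$ operations per trial and has regret at most*
$$10\,H^{5/3}\big(m(1+\ln 2m)\big)^{1/3}\,T^{2/3}$$
*against an adaptive adversary.*

*Proof.* For each vertex $v$ on a legal path, use breadth-first search to find a path $P_v$ from $s$ to $v$ and a path $Q_v$ from $v$ to $r$, each with as few edges as possible. To every edge $e=(u,v)$ assign the two paths
$$b_e=P_u+e+Q_v,\qquad b'_e=P_u+Q_u .$$
The first is legal because $e$ lies on some legal path. The second is legal because it has no more edges than the first.

The differences $b_e-b'_e=e+Q_v-Q_u$ telescope along any legal path $x$:
$$\sum_e x_e\,(b_e-b'_e)=x+Q_r-Q_s. \tag{4}$$
The vector $Q_r-Q_s$ does not depend on $x$, and $\|x\|_1\le H$. So the paths $b_e$ and $b'_e$, with coefficients $x_e$ and $-x_e$ respectively, form a $(2m,2H)$-frame. Now apply Theorem 2.4 with $n=2m$, $D=2H$ and $M=H$. $\square$

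For $\Delta\ge2$ this implies the bound $O(H^{7/3}(m\log\Delta\log(mHT))^{1/3}T^{2/3})$ of [3]. For $\Delta=1$ the path $Q_s$ is a prefix of every legal path, so playing it in every trial gives zero regret.
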